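# Universality without training for echo state networks with i.i.d. random weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dynamical systems are present in a recurrent network whose weights are i.i.d. Gaussian and never trained. We prove that the network is universal as soon as its spectral radius exceeds one. Given a smooth vector field on a $k$-dimensional cube, a large network has, with high probability, a locally invariant manifold on which its first $k$ neurons obey an equation arbitrarily close to the given one, after a polynomial rescaling of space and time. The target is selected by the initial state alone. The result holds in discrete and continuous time, for a class of activations that includes tanh. At smaller scales, polynomial vector fields are realized with exponentially small error. The threshold one is sharp. We also show that training a bounded number of neurons makes the manifold attracting.

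## I. Introduction

Reservoir computing [1], [2] rests on the belief that a large random recurrent network already contains the dynamics needed for a task, so that little has to be learned. Its standard model is the echo state network

$$
s_t=\phi(Ws_{t-1}+W_{\rm in}u_t+b),\qquad y_t=a\cdot s_t, \tag{1}
$$

in which only $a$ is trained. Such networks are used both to filter inputs and to generate dynamics autonomously. For the second purpose, a spectral radius larger than one is often preferred [3].

Approximation theory supports this belief only in part. The theorems of [4], [5] adapt the internal weights to the target; see also [6] for recent work in continuous time. Gonon, Grigoryeva and Ortega [7] and Li and Yang [8] train only the readout, but build a delay line into the random reservoir. Li and Yang ask whether universality survives when the weights are drawn directly from a simple distribution.

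We answer the autonomous form of this question and find that no weight needs to be trained. Let $W\in\mathbb R^{N\times N}$ have i.i.d. $\mathcal N(0,g^2/N)$ entries, so that its spectral radius tends to $g$. Consider (1) without input and bias, or its continuous-time version $\dot x=-x+W\phi(x)$ [9]. Let $g>1$ and let $f$ be a smooth vector field on $[-1,1]^k$. We show that, with high probability, there is a graph over the first $k$ coordinates on which the rescaled variables $\zeta=\beta^{-1}(x_1,\dots,x_k)$ satisfy exactly

$$
\dot\zeta=\tau\tilde f(\zeta),\qquad\text{or}\qquad \zeta_{t+1}=\zeta_t+\tau\tilde f(\zeta_t),
$$

with $\tilde f$ as close to $f$ in $C^s$ as we like. The scales $\beta,\tau$ are deterministic negative powers of $N$. One sample of $W$ serves a whole compact family of targets (Theorem III.8). For $g<1$ the statement is false (Proposition IV.1).

The proof regards the first few rows of $W$ as a readout that is fed back into the rest of the network. The rest has exponentially many equilibria. Near each of them, producing $f$ imposes boundedly many linear conditions on the readout. The conditions vary enough from one equilibrium to another that the random readout meets them, up to a tiny error, at some equilibrium.

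Let us compare this with the closest results we know. Hart, Hook and Dawes [10] reproduce structurally stable systems with a structured random reservoir and a trained readout. Realizing vector fields on invariant manifolds is a method due to Poláčik [11], applied to networks by Vakulenko and Radulescu [12]. There, and in the low-rank networks of [13], the couplings are designed for the target. Random networks are also known to be universal after pruning [14] or after training all biases [15]. In our theorem the network is not changed at all. Its equilibria have been counted in [16]–[19]. We need quantitative nondegeneracy in addition to their number, and we prove what we use.

The theorem has limits. It concerns the autonomous network, so it does not settle the input-driven question of [8]. The realized motion is small and slow, and the proof does not locate the initial state. We also expect the manifold to be of saddle type. Theorem IV.2 makes it attracting by training a number of neurons that does not depend on $N$.

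### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $s_{\min}$ for the least singular value. Derivatives are measured in operator norm. $P_E$ is the orthogonal projection onto $E$. Scalar functions act entrywise, and $\odot$ is the entrywise product.

The positive constants $c,C$ do not depend on the network size and may change from line to line. Both $u\lesssim v$ and $u=O^*(v)$ mean $|u|\le N^Cv$ for large $N$. "With high probability" (w.h.p.) means with probability tending to one. For $X\in\mathbb R^{n\times p}$, $\mathsf d(X,Q)$ is the quadratic Wasserstein distance between the empirical law of the rows of $X$ and $\mathcal N(0,Q)$.

## II. Realization of vector fields

The following assumption is in force throughout. It covers tanh, arctan and the normalized error function.

**Assumption II.1.** The function $\phi$ is smooth and odd, and it and each of its derivatives are bounded. Moreover $\phi'(0)=1$, $\phi''<0$ on $(0,\infty)$, and $\phi'(t)\ge ce^{-Ct^2}$.

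It follows that $0<\phi'\le1$, and that

$$
\omega(t):=\phi(t)-t\phi'(t)
$$

is odd, positive for $t>0$, and not a multiple of $\phi$.

To treat discrete and continuous time together, fix a leak rate $\theta\in[0,1]$. For $\theta>0$, time runs over $\theta\mathbb Z$ and $\partial x_t:=(x_{t+\theta}-x_t)/\theta$. For $\theta=0$, $\partial$ is the time derivative. The network is

$$
\partial x=F(x):=-x+W\phi(x),\qquad W_{ij}\overset{\rm i.i.d.}{\sim}\mathcal N(0,g^2/N). \tag{2}
$$

For $\theta=1$, the states $s_t=\phi(x_t)$ satisfy (1) with zero input and bias.

**Definition II.2.** Fix $k,s\ge1$. We say that $W$ *realizes* $f\in C^s([-1,1]^k;\mathbb R^k)$ with accuracy $\epsilon$ at scales $\beta,\tau>0$ if there are $C^s$ maps $\tilde f:[-1,1]^k\to\mathbb R^k$ and $h:[-1,1]^k\to\mathbb R^{N-k}$ such that

1. $\|\tilde f-f\|_{C^s}\le\epsilon$;
2. whenever $\zeta_t\in[-1,1]^k$ solves $\partial\zeta=\tau\tilde f(\zeta)$ on a finite or infinite time interval, $x_t=(\beta\zeta_t,h(\zeta_t))$ solves (2) on that interval.

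The boundary of linear stability is the line or circle

$$
\Gamma=\{\lambda\in\mathbb C:2\operatorname{Re}\lambda+\theta|\lambda|^2=0\}.
$$

A real matrix $\Lambda$ is *$H$-hyperbolic* if $\|\Lambda\|\le H$ and $\|(\lambda-\Lambda)^{-1}\|\le H$ for all $\lambda\in\Gamma$. Our graphs come from the following dimension-free form of the center manifold theorem.

**Lemma II.3.** Let $f$ be a smooth, compactly supported vector field on $\mathbb R^k$. Let $\Lambda$ be $H$-hyperbolic, where $H$ exceeds a constant depending on $f,s,\theta$. Let $e_1,e_2$ have $C^{s+1}$ norm at most $\mu$ on $\mathbb R^k\times\{|y|\le1\}$. If $\tau,\mu\le H^{-4}$, then

$$
\partial\zeta=\tau\big(f(\zeta)+e_1(\zeta,y)\big),\qquad \partial y=\Lambda y+e_2(\zeta,y) \tag{3}
$$

has an invariant graph $y=h(\zeta)$ with $\|h\|_{C^s}\le1/2$.

We shall need hyperbolicity for matrices that are prescribed on a small subspace and may be random in only a few rows.

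**Lemma II.4.** Let $E\subseteq\mathcal U\subseteq\mathbb R^N$ be subspaces of bounded dimension. Let $\mathcal I\subseteq\{1,\dots,N\}$ be nonempty with $|\mathcal I|\ge3\dim\mathcal U$. Let $M_0$ be a real matrix with $\|M_0\|\lesssim1$ and $M_0E=0$, such that

1. $\operatorname{dist}(u,E)\lesssim\operatorname{dist}(M_0u,\mathcal U)$ for $u\in\mathcal U$;
2. $|\nu|\lesssim|\nu^\top(\lambda-M_0)|$ for $\lambda\in\Gamma$ and all $\nu\in\mathbb C^N$ vanishing on $\mathcal I$.

Let $M=M_0+\sigma GP_{\mathcal U^\perp}$, where $N^{-C}\le\sigma\le1$, the rows of $G$ in $\mathcal I$ are independent standard Gaussian vectors, and its other rows vanish. Then, with probability at least $1-N^{-2}$, the compression $P_{E^\perp}M|_{E^\perp}$ is $N^{C'}$-hyperbolic. The exponent $C'$ depends only on $\theta$ and the constants in the hypotheses.

Both lemmas are proved in the appendix.

## III. Universal approximation

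In this section $g>1$. We first construct a large family of equilibria, then show that a Gaussian vector selects one of them, and finally prove the main theorems.

### A. Equilibria of random networks

In this subsection $W$ is $n\times n$, with entries of variance $g_n^2/n$ where $g_n\to g$. We write $g$ for $g_n$ in formulas at finite $n$. An *equilibrium* is a solution of $W\phi(x)=x$. Put

$$
D_x=\operatorname{diag}\phi'(x),\qquad J_x=WD_x-I.
$$

Since $\phi(t)/t$ decreases from $1$ to $0$ on $(0,\infty)$, there is a unique $q>0$ with $q=g^2\mathbb E\phi(\sqrt q\,\xi)^2$, where $\xi\sim\mathcal N(0,1)$. Let $a_j$, $j$ odd, be the coefficients of $g\phi(\sqrt q\,\xi)/\sqrt q$ in the orthonormal Hermite basis. Then $\sum a_j^2=1$. Since $\phi$ is not linear,

$$
a_1=g\,\mathbb E\phi'(\sqrt q\,\xi)\in(0,1),\qquad \chi:=g^2\mathbb E\phi'(\sqrt q\,\xi)^2=\sum_j ja_j^2>1. \tag{4}
$$

Let $p\in\{1,2\}$, and let $X\in\mathbb R^{n\times p}$ be such that $\phi(X)$ has rank $p$. Define

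$$
Q(X)=\frac{g^2}{n}\phi(X)^\top\phi(X),\qquad \nu_p(dX)=\prod_{i=1}^n\gamma_{Q(X)}(X_i)\,dX,
$$

where $X_i$ is the $i$th row and $\gamma_Q$ is the density of $\mathcal N(0,Q)$. Let $\mathbb P_X$ be the law of $W$ conditioned on $W\phi(X)=X$. The weighted Kac–Rice formula [20] reads

$$
\mathbb E\sum_{X:\,W\phi(X)=X}\frac{\Phi(W,X)}{\prod_{j\le p}|\det J_{x^j}|}=\int\mathbb E_X\Phi(W,X)\,\nu_p(dX). \tag{5}
$$

Here $x^j$ are the columns of $X$, and $\Phi\ge0$ is measurable and vanishes when some $J_{x^j}$ is singular. In this generality, (5) is the coarea formula applied to the two projections of the manifold $\{(W,X):W\phi(X)=X\}$. Weighting by inverse determinants leaves no determinant on the right side, which makes the second moment tractable.

Let $Q=L_QL_Q^\top$ be the Cholesky factorization, and set $\xi(X)=XL_{Q(X)}^{-\top}$.

**Lemma III.1.** For all $g,\epsilon,C>0$ there is $c>0$ such that, for large $n$,

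$$
\nu_p\{X:Q(X)\ge n^{-C}I,\ \mathsf d(\xi(X),I)>\epsilon\}\le e^{-cn}.
$$

*Proof.* The matrices $Q(X)$ are bounded. Hence there is a set of polynomially many matrices $Q'$ such that each relevant $Q=Q(X)$ satisfies $Q\le Q'\le(1+1/n)Q$ for one of them. Then $\prod_i\gamma_Q(X_i)\le e\prod_i\gamma_{Q'}(X_i)$. Also $L_Q^{-1}L_{Q'}=I+O(1/n)$, so $\mathsf d(XL_{Q'}^{-\top},I)>\epsilon/2$.

For a standard Gaussian matrix $\xi$, the function $\mathsf d(\xi,I)$ is $n^{-1/2}$-Lipschitz and its mean tends to zero. Gaussian concentration and a sum over $Q'$ finish the proof. ∎

Let $\epsilon_n\to0$ sufficiently slowly, and put

$$
\Omega=\{x\in\mathbb R^n:\mathsf d(x,q)\le\epsilon_n,\ \max_i|x_i|\le2\sqrt{q\log n}\}.
$$

By Assumption II.1, $\|D_x^{-1}\|\le n^C$ on $\Omega$. Fix an integer $m$.

**Definition III.2.** An equilibrium $x\in\Omega$ is *regular* if

- (R1) $\|W\|\le3g$ and $J_x$ is $n^{C}$-hyperbolic;
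- (R2) $|\det J_x|\ge e^{cn}$;
- (R3) $\|PD_xJ_x^{-1}\|_F\ge n/\log n$ for every orthogonal projection $P$ of corank at most $m$.

The constants are those of the next lemma, which is proved in the appendix.

**Lemma III.3.** For suitable $c,C$, we have $\inf_{x\in\Omega}\mathbb P_x(x\text{ is regular})\to1$.

**Proposition III.4.** For every $\epsilon>0$ there is $c>0$ such that, w.h.p., there is a set $\mathcal X$ of at least $e^{cn}$ regular equilibria with $\mathsf d((x,y),qI)\le\epsilon$ for all distinct $x,y\in\mathcal X$.

*Proof.* We may take $\epsilon$ small. Let

$$
Z=\sum_{x\text{ regular}}|\det J_x|^{-1},\qquad \mathcal T_p(\epsilon)=\{X\in\mathbb R^{n\times p}:\mathsf d(X,qI)\le\epsilon\}.
$$

**Step 1: Compute the typical mass.** For $\xi\in\mathbb R^{n\times p}$, let $\Xi_\xi(Q)=(g^2/n)\phi(\xi L_Q^\top)^\top\phi(\xi L_Q^\top)$. As $n\to\infty$ and $\mathsf d(\xi,I)\to0$, this map converges in $C^1$ near $qI$ to

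$$
\Xi(Q)=g^2\mathbb E\phi(G)\phi(G)^\top,\qquad G\sim\mathcal N(0,Q).
$$

We have $\Xi(qI)=qI$. The derivative $\Xi'(qI)$ has eigenvalue $b_*$ for $p=1$, and eigenvalues $b_*,b_*,a_1^2$ for $p=2$, where

$$
b_*=1-g^2q^{-1}\,\mathbb E(\phi\omega)(\sqrt q\,\xi)<1.
$$

So, when $\mathsf d(\xi,I)$ is small, $\Xi_\xi$ has exactly one fixed point in a fixed neighborhood of $qI$, and this point is close to $qI$. Since $Q(X)$ is a fixed point of $\Xi_{\xi(X)}$, the map $X\mapsto\xi(X)$ is injective on $\mathcal T_p(\epsilon)$.

Differentiating $X=\xi L_{Q(X)}^\top$ gives $d\xi\,L^\top=dX-\xi\,dL^\top$. By Sylvester's determinant identity, the pullback of the standard Gaussian measure under $X\mapsto\xi(X)$ is therefore

$$
\big|\det\big(I-\Xi'_{\xi(X)}(Q(X))\big)\big|\,\nu_p(dX).
$$

For $p=1$, the image of $\Omega$ has Gaussian measure $1-o(1)$, because $\epsilon_n$ decreases slowly. With (5) and Lemma III.3, we obtain

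$$
\mathbb EZ\to\frac1{1-b_*},\qquad \lim_{\epsilon\to0}\limsup_{n}\nu_2(\mathcal T_2(\epsilon))\le\frac1{(1-b_*)^2(1-a_1^2)}. \tag{6}
$$

**Step 2: Discard the other pairs.** By (R2), the pairs with $y=\pm x$ contribute at most $2e^{-cn}\mathbb EZ$ to $\mathbb EZ^2$. For any other pair of regular equilibria, write

$$
\phi(y)=\kappa\phi(x)+w,\qquad w\perp\phi(x),\qquad \sigma=g|w|/\sqrt n.
$$

Then $y-\kappa x=Ww$ has norm at most $3\sigma\sqrt n$, so $|\phi(\kappa x)-\kappa\phi(x)|\le C\sigma\sqrt n$. If $\sigma$ is small, then $|\kappa|$ is close to $1$, since $x,y\in\Omega$. The derivative of $\phi(\kappa t)/\kappa$ in $\kappa$ is $-\omega(\kappa t)/\kappa^2$, and hence

$$
\big||\kappa|-1\big|\le C\sigma. \tag{7}
$$

This bound is trivial when $\sigma$ is not small. It gives $\min_\pm|y\pm x|\le C\sigma\sqrt n$. By (R1) and Taylor's formula, no other equilibrium lies within $n^{-C}$ of $\pm x$. Thus $\sigma\ge n^{-C}$.

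Consider any sequence of pairs in $\Omega^2$ with $\sigma>0$, satisfying (7), for which $\mathsf d(\xi(x,y),I)\to0$. We claim that $\mathsf d((x,y),qI)\to0$. The columns $\xi^1,\xi^2$ of $\xi(x,y)$ satisfy $x=\sqrt{Q_{11}}\,\xi^1$ and $y=\kappa x+\sigma\xi^2$. Along a subsequence $\kappa\to\kappa_*$, and the empirical law of $(x,y)$ tends to a Gaussian law with variances $q$ and correlation $\kappa_*$. Passing to the limit in $Q_{12}=\kappa Q_{11}$ yields $\kappa_*=\sum_j a_j^2\kappa_*^j$. So $\kappa_*\in\{0,\pm1\}$.

Suppose $\kappa_*=1$; the case $-1$ is symmetric. Then $\sigma\to0$, and by (7) we may assume $(\kappa-1)/\sigma\to\mu$. The functions $(\phi(\kappa t+\sigma t')-\kappa\phi(t))/\sigma$ are bounded by $C(|t|+|t'|)$ and converge locally uniformly to $\phi'(t)t'-\mu\omega(t)$. Therefore

$$
1=\frac{g^2|w|^2}{n\sigma^2}\longrightarrow\chi+g^2\mu^2\,\mathbb E\omega(\sqrt q\,\xi)^2,
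$$

contradicting (4). This proves the claim.

By the claim, Lemma III.1 and (5), the pairs outside $\mathcal T_2(\epsilon)$ contribute at most $e^{-c(\epsilon)n}$ to $\mathbb EZ^2$. With (6), this gives

$$
\limsup_n\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{1-a_1^2}. \tag{8}
$$

**Step 3: Account for the variance.** We use the small subgraph conditioning argument of Robinson, Wormald and Janson [21]. The variables

$$
T_j=j^{-1/2}\big(\operatorname{tr}(W/g)^j-\mathbf 1_{j\text{ even}}\big),\qquad j\ge1,
$$

converge jointly to independent standard Gaussians [22].

Under $\mathbb P_x$ we can write $W=W'+wu^\top$, where $W'$ is unconditioned, $u=\phi(x)/|\phi(x)|$ and $w=x/|\phi(x)|-W'u$. For bounded deterministic vectors $u,v$ and fixed $l\ge1$, $u^\top W'^lv\to0$ in probability [23]. So, uniformly on $\Omega$, $u^\top W'^lw\to0$ for $l\ge1$, while $u^\top w\to ga_1$ by Gaussian integration by parts. Expanding the trace shows that the conditioning shifts $T_j$ by $a_1^j/\sqrt j+o(1)$.

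Take a subsequential limit in law $(Z_\infty,T_1,T_2,\dots)$ of $(Z/\mathbb EZ,T_1,T_2,\dots)$. By (8), $Z/\mathbb EZ$ is uniformly integrable. Hence (5) and Lemma III.3 imply

$$
\mathbb E[Z_\infty\mid T_1,\dots,T_l]=\exp\sum_{j\le l}\Big(\frac{a_1^jT_j}{\sqrt j}-\frac{a_1^{2j}}{2j}\Big).
$$

As $l\to\infty$, the right side converges in $L^2$ to a strictly positive variable with second moment $1/(1-a_1^2)$. This variable is a conditional expectation of $Z_\infty$, so by (8) it equals $Z_\infty$. In particular, $Z\ge1/n$ w.h.p.

**Step 4: Extract the family.** Give each regular equilibrium $x$ the probability $|\det J_x|^{-1}/Z$. By Steps 2 and 3 and Markov's inequality, w.h.p. two independent samples fall outside $\mathcal T_2(\epsilon)$ with probability at most $e^{-cn}$. Among $\lceil e^{cn/3}\rceil$ independent samples, all pairs then lie in $\mathcal T_2(\epsilon)$ with positive probability. Such samples are distinct. ∎

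The conditions imposed at $x$ will involve vectors in the cone

$$
\mathcal K_\epsilon(x)=\big\{u:\operatorname{dist}\big((I-D_xW)u,\ \mathbb R\,\omega(x)\big)\le\epsilon|u|\big\}.
$$

The next lemma, proved in the appendix, separates these cones.

**Lemma III.5.** There are $\epsilon_0,c>0$ such that the following holds w.h.p. Whenever $\mathsf d((x,y),qI)\le\epsilon_0$, any unit vectors $u\in\mathcal K_{\epsilon_0}(x)$ and $u'\in\mathcal K_{\epsilon_0}(y)$ satisfy $|u-u'|\ge c$.

### B. Selection by a Gaussian vector

Given exponentially many separated systems of linear equations, a Gaussian vector nearly solves one of them. We also need the selected system to avoid a prescribed rare event. The argument is related to Talagrand's estimates for adding one constraint to a perceptron [24].

**Lemma III.6.** Fix $L\in\mathbb N$ and $c_0>0$. There is $c>0$ for which the following holds. Let $G$ be standard Gaussian in a Euclidean space $\mathcal H$, let $|\mathcal X|\ge e^{c_0n}$, and let $e^{-cn}\le\delta\le1/n$. For $x\in\mathcal X$, let $O_x:\mathbb R^L\to\mathcal H$ be a linear isometry, let $t_x\in\mathbb R^L$ satisfy $|t_x|\le\log^2n$, and let $\mathcal B_x\subseteq\mathcal H$ be measurable. Assume that

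1. unit vectors in the ranges of $O_x$ and $O_y$ are at distance at least $c_0$ for $x\ne y$;
2. $\mathbb P\big(G_0+n^{-1}(I-O_xO_x^\top)G\in\mathcal B_x\big)\le1/n$ for every deterministic $G_0$ with $|O_x^\top G_0-t_x|\le\delta$.

Then, with probability tending to one uniformly in these data, some $x$ satisfies $|O_x^\top G-t_x|\le\delta$ and $G\notin\mathcal B_x$.

*Proof.* **Step 1: Bounded targets.** Suppose instead that $M:=|\mathcal X|\ge e^{c_0n/2}$, $|t_x|\le2$ and $e^{-cn}\le\delta\le1$, where $c=c_0/(4L)$. Call $x$ a *hit* if $|O_x^\top G-t_x|\le\delta$. We claim that there are at least $n^{-1/2}M\delta^L$ hits, except with probability $e^{-c'\sqrt{\log n}}$.

The matrix $M^{-1}\sum_xO_xO_x^\top$ has trace $L$. Let $\Pi$ be its spectral projection for the eigenvalues above $n^{-1/2}$, and put $O'_x=(I-\Pi)O_x$. Then

$$
\operatorname{rank}\Pi\le L\sqrt n,\qquad M^{-2}\sum_{x,y}\|O_x'^\top O'_y\|_F^2\le Ln^{-1/2}. \tag{9}
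$$

Given a subspace of dimension $d$, at most $C^d$ of the ranges contain a unit vector within $c_0/3$ of it. Indeed, the projections of such vectors are $c_0/3$-separated points in its unit ball. After discarding $C^{\sqrt n}$ indices, we thus have $s_{\min}(O'_x)\ge c_0/3$. Now apply the same observation to the sum of the ranges of $\Pi$ and $O_x$. For each $x$, it shows that $s_{\min}([O'_x\ O'_y])$ is bounded below by a constant, apart from $C^{\sqrt n}$ exceptional $y$.

Condition on $\Pi G$, and keep the indices with $|O_x^\top\Pi G|^2\le\sqrt{\log n}$. By Markov's inequality at least $M/2$ remain, except with probability $e^{-c'\sqrt{\log n}}$. Each is a hit with conditional probability between $n^{-o(1)}\delta^L$ and $C\delta^L$.

On covariances bounded above and below, a Gaussian density is Lipschitz in the covariance, uniformly in its argument. So the hit indicators of a nonexceptional pair have covariance at most $C\delta^{2L}\|O_x'^\top O'_y\|_F$. By (9), the number of hits among the remaining indices has mean at least $n^{-o(1)}M\delta^L$ and variance at most

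$$
Cn^{-1/4}(M\delta^L)^2+C^{\sqrt n}M\delta^L.
$$

Since $M\delta^L\ge e^{c_0n/4}$, Chebyshev's inequality proves the claim.

**Step 2: General targets.** Write $G=p^{-1/2}(G_1+\dots+G_p)$ with independent standard Gaussians and $p=\lceil\log^4n\rceil$. Starting from $\mathcal X_0=\mathcal X$, let

$$
\mathcal X_j=\{x\in\mathcal X_{j-1}:|O_x^\top(G_1+\dots+G_j)-jt_x/\sqrt p|\le1\},\qquad j<p.
$$

Given the past, the target for $O_x^\top G_j$ has norm at most $2$. By Step 1, w.h.p. $M':=|\mathcal X_{p-1}|\ge n^{-p/2}e^{c_0n}\ge e^{c_0n/2}$.

Apply Step 1 once more, to $G_p$, with tolerance $\delta'=\sqrt p\,\delta$. W.h.p. at least $n^{-1/2}M'\delta'^L$ indices in $\mathcal X_{p-1}$ satisfy $|O_x^\top G-t_x|\le\delta$.

Given the past and $O_x^\top G_p$, the vector $G$ contains an independent summand distributed as $n^{-1}(I-O_xO_x^\top)G$. By assumption 2, the expected number of these indices with $G\in\mathcal B_x$, given the past, is at most $Cn^{-1}M'\delta'^L$. Markov's inequality completes the proof. ∎

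### C. Universality of untrained networks

We begin with polynomial targets, for which the proof gives an error bound.

**Theorem III.7.** Let $g>1$, $k,s\ge1$ and $r\ge\max\{s,2\}$. There are $c,C_0,C_1>0$ with the following property. Let $f$ be a polynomial vector field on $\mathbb R^k$ of degree at most $r$, and let $\rho=\rho_N$ be deterministic with $e^{-cN}\le\rho\le N^{-C_1}$. Then, w.h.p., $W$ realizes $f$ with accuracy $\rho^{1/5}$ at scales

$$
\beta=N^{-C_0}\rho,\qquad \tau=\rho^{r-1/2}.
$$

*Proof.* No exponent hidden in $\lesssim$ or $O^*$ below depends on $\rho$ or $f$. We choose $C_1$ last.

**Step 1: Split the network.** Let $K$ be the number of multi-indices $\alpha\in\mathbb Z_+^k$ with $1\le|\alpha|\le r$. Identify them with $1,\dots,K$, so that the $j$th unit multi-index is $j$. Put $m=3(K+1)$ and $n=N-m$. Let $A\in\mathbb R^{m\times N}$ consist of the first $m$ rows of $W$. Write the other rows as $[B\ W_0]$, with $B\in\mathbb R^{n\times m}$. We call the first $m$ coordinates *upper* and the rest *lower*.

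Apply Proposition III.4 and Lemma III.5 to $W_0$, with $\epsilon=\epsilon_0$, and condition on $W_0$. For $x\in\mathcal X$, write $J=J_x$, $D=D_x$, $\bar x=(0,x)\in\mathbb R^N$ and $\bar D=\operatorname{diag}\phi'(\bar x)$. Let $b_\alpha$ be the columns of $B$, and define

$$
v_\alpha=(e_\alpha,-J^{-1}b_\alpha),\qquad \hat w_\alpha=\tfrac12\phi''(\bar x)\odot\sum_{\alpha'+\alpha''=\alpha}v_{\alpha'}\odot v_{\alpha''},
$$

where $\alpha',\alpha''\ne0$. For each $x$, the following hold with probability $1-o(1)$ over $B$, uniformly in $x$:

$$
\operatorname{dist}\Big(\bar D\sum_\alpha c_\alpha v_\alpha,\ \mathbb R\phi(\bar x)\Big)\ge\frac{\sqrt n}{\log^{3/2}n}\,|\mathbf c|\quad\text{for all }\mathbf c=(c_\alpha)\in\mathbb R^K, \tag{10}
$$

$$
s_{\min}\big[\phi(\bar x),\ \omega(\bar x),\ (\hat w_\alpha)_{2\le|\alpha|\le r}\big]\ge N^{-C}. \tag{11}
$$

For (10), the distance from $DJ^{-1}b_\alpha$ to the span of $\phi(x)$ and the other $K-1$ such vectors is $|PDJ^{-1}b_\alpha|$, where $P$ has corank at most $m$ and is independent of $b_\alpha$. By (R3), its conditional second moment is at least $cn/\log^2n$. Every centered Gaussian vector satisfies $\mathbb P(|G|^2\le t^2\mathbb E|G|^2)\le Ct$. This gives (10).

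For (11), choose $K-k+2$ lower coordinates. Take the first two so that the $2\times2$ matrix with rows $(\phi(x_i),\omega(x_i))$ has determinant bounded away from zero. Take the others with $x_i\in[1,2]$. The corresponding minor is a polynomial of bounded degree in boundedly many variables $(v_\alpha)_i$.

In row $i$, the entries $(\hat w_\alpha)_i$ are the coefficients of $\frac12\phi''(x_i)(\sum_\alpha(v_\alpha)_iz^\alpha)^2$. By polarization, squares of polynomials without constant term span all monomials of degree $2,\dots,r$, modulo higher degrees. Setting the variables in the first two rows to zero, we therefore find a bounded point at which the minor has modulus at least $c$. The variables are jointly Gaussian with covariance at least $(c/N)I$, so the minor has $L^2$ norm at least $N^{-C}$. The Carbery–Wright inequality [25] states that $\mathbb P(|P|\le t\|P\|_2)\le Cd\,t^{1/d}$ for a Gaussian polynomial $P$ of degree $d$. All entries are $O^*(1)$ w.h.p., so (11) follows.

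W.h.p., $\|B\|\le2g$ and at least half of $\mathcal X$ satisfies (10) and (11). Condition on $B$ and keep only these equilibria.

**Step 2: Construct a degenerate family at each equilibrium.** By (R1) and the implicit function theorem, the lower equations of $F=0$ have a solution $\Psi(\upsilon)$ with prescribed upper part $\upsilon\in\mathbb R^m$, $|\upsilon|\le N^{-C}$. It does not depend on $A$. We have $\Psi(0)=\bar x$ and $\partial\Psi/\partial\upsilon_\alpha(0)=v_\alpha$, and its derivatives of any fixed order are $O^*(1)$.

Let $\mathsf m(z)\in\mathbb R^m$ list the $K$ monomials $z^\alpha$, followed by zeros. With $\eta=N^{-C_0}$, put

$$
\psi^0(z)=\Psi(\eta\,\mathsf m(z)),\qquad |z|\le1.
$$

For $0\le|\alpha|\le r$, let $\psi_\alpha$ and $u_\alpha$ be the Taylor coefficients of $\psi^0$ and $\phi\circ\psi^0$, and let $w_\alpha=u_\alpha-\bar D\psi_\alpha$. Then $u_0=\phi(\bar x)$, $w_0=\omega(\bar x)$, and $w_\alpha=0$ for $|\alpha|=1$. Moreover,

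$$
u_\alpha=\eta\bar Dv_\alpha+O^*(\eta^2)\quad(|\alpha|\ge1),\qquad w_\alpha=\eta^2\hat w_\alpha+O^*(\eta^3)\quad(|\alpha|\ge2), \tag{12}
$$

with exponents independent of $C_0$. The upper part of $\bar Dv_\alpha$ is $e_\alpha$, while the vectors in (11) have zero upper part. We can thus fix $C_0$ so large that

$$
s_{\min}\big[(u_\alpha)_{|\alpha|\le r},\ (w_\alpha)_{|\alpha|\le r,\,|\alpha|\ne1}\big]\ge N^{-C}, \tag{13}
$$

and that the first error in (12) is at most $\eta/N$. Exponents may depend on $C_0$ in (13) and from now on.

Let $U^0$ have columns $u_\alpha$, and let $\mathcal U$ be its range. Let $R^0\in\mathbb R^{m\times(K+1)}$ be the coefficient matrix of $\eta\,\mathsf m(z)$. Let $V=(\psi^0)'(0)$, with upper and lower blocks $V_1,V_2$, and let $E=\operatorname{ran}\bar DV$. The first $k$ rows of $V$ form $\eta I$.

Let $\mathcal Y$ be the space of vectors whose first $k$ coordinates vanish, and let $\pi$ be the projection onto $\mathcal Y$ along $\operatorname{ran}V$. Define the transverse matrix

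$$
\Lambda(A)=\pi(W\bar D-I)|_{\mathcal Y}.
$$

Suppose for a moment that $AU^0=R^0$ and $\|A\|\lesssim1$. Then $Wu_\alpha=\psi_\alpha$, so $M:=\bar DW-I$ satisfies

$$
Mu_\alpha=-w_\alpha. \tag{14}
$$

Hence $ME=0$, and hypothesis 1 of Lemma II.4 follows from (13). The lower right block of $M$ is $DJD^{-1}$, so hypothesis 2 holds for $\mathcal I=\{1,\dots,m\}$ by (R1). Finally, $M=\bar D(W\bar D-I)\bar D^{-1}$. Thus $\Lambda(A)$ and $P_{E^\perp}M|_{E^\perp}$ both represent the map induced on $\mathbb R^N/E$. They are conjugate by a matrix with condition number $O^*(1)$.

**Step 3: Select an equilibrium.** The rescaled target $Y(z)=\tau\rho f(z/\rho)$ has coefficients $O(\rho^{1/2})$. Put

$$
\psi^1(z)=(0,J^{-1}V_2Y(z)),\qquad \psi=\psi^0+\psi^1.
$$

Let $U$ and $R$ be the coefficient matrices of the polynomials

$$
\sum_{|\alpha|\le r}u_\alpha z^\alpha+\bar D\psi^1(z)\qquad\text{and}\qquad\eta\,\mathsf m(z)+V_1Y(z).
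$$

They differ from $U^0$ and $R^0$ by $O^*(\rho^{1/2})$. We claim that, w.h.p. over $A$, some $x\in\mathcal X$ satisfies

$$
AU-R=O^*(\rho^{r+1}),\qquad \Lambda(A)\text{ is }N^C\text{-hyperbolic}. \tag{15}
$$

We apply Lemma III.6 to $G=\sqrt NA/g$, with $L=m(K+1)$ and $\delta=\rho^{r+1}$. The range of $O_x$ consists of the matrices with rows in $\operatorname{ran}U$. The equation $O_x^\top G=t_x$ is $AU=R$. Three things must be checked.

*Size of the targets.* For $(c_0,\mathbf c)\in\mathbb R\times\mathbb R^K$, (10) and (12) give

$$
|U^0(c_0,\mathbf c)|\ge\frac{\sqrt n}{2\log^{3/2}n}\,\eta|\mathbf c|,\qquad |R^0(c_0,\mathbf c)|=\eta|\mathbf c|. \tag{16}
$$

So $AU^0=R^0$ has a solution of norm $O(n^{-1/2}\log^{3/2}n)$. By (13), so does $AU=R$ when $C_1$ is large. Hence $|t_x|\le\log^2n$.

*Separation.* By (12), (13) and (16), a unit vector of $\operatorname{ran}U$ is within $o(1)$ of $(0,u)$, where $u=c_0\phi(x)-\eta DJ^{-1}\sum c_\alpha b_\alpha$ and $\eta|\mathbf c|=o(1)$. Since $(I-DW_0)D=-DJ$,

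$$
(I-DW_0)u=c_0\omega(x)+\eta D\sum_\alpha c_\alpha b_\alpha=c_0\omega(x)+o(1).
$$

Thus $u\in\mathcal K_{\epsilon_0}(x)$. Lemma III.5 bounds from below the angles between the spaces $\operatorname{ran}U$ for different $x$. The ranges of the $O_x$ make the same angles.

*Rare events.* Let $\mathcal B_x$ be the event that $\|A\|\le N$ and $\Lambda(A)$ is not $N^C$-hyperbolic. Assumption 2 concerns matrices

$$
A=A_0+\sigma GP_{(\operatorname{ran}U)^\perp},\qquad \sigma=\frac g{n\sqrt N},\qquad A_0U-R=O^*(\delta).
$$

If $\|A_0\|>2N$, then $\mathcal B_x$ has exponentially small probability. Otherwise, choose $A_0^*=A_0+O^*(\rho^{1/2})$ with $A_0^*U^0=R^0$, and put $A^*=A_0^*+\sigma GP_{\mathcal U^\perp}$. By Step 2 and Lemma II.4, $\Lambda(A^*)$ is $N^{C'}$-hyperbolic with probability at least $1-N^{-2}$. Also $\Lambda(A)-\Lambda(A^*)=O^*(\rho^{1/2})$, except with exponentially small probability. Taking $C=C'+1$ and $C_1$ large verifies assumption 2.

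Since $\|A\|\le N$ w.h.p., Lemma III.6 gives (15).

**Step 4: Reduce the dynamics.** Fix an $x$ satisfying (15). For $|z|\le4\sqrt k\,\rho$ we have $Y(z)=O(\rho^{r+1/2})$ and $\psi'(z)=V+O^*(\rho)$. We claim that, on this ball,

$$
F(\psi(z))=VY(z)+O^*(\rho^{r+1}). \tag{17}
$$

The lower part of $F$ vanishes on $\psi^0$. Adding $\psi^1$ changes it by $V_2Y+O^*(\rho|Y|)$. The upper part equals $-\eta\,\mathsf m(z)+A\phi(\psi(z))$. Here $\phi(\psi(z))$ agrees, up to $O^*(\rho^{r+1})$, with the polynomial whose coefficient matrix is $U$. So (15) gives (17).

Write the network state as $\psi(z)+y$ with $y\in\mathcal Y$. Its first $k$ coordinates are exactly $\eta z$. In these coordinates, (2) becomes $\partial z=G_1$, $\partial y=G_2$, where

$$
G_1=\eta^{-1}F(\psi(z)+y)_{1:k},\qquad G_2=F(\psi(z)+y)-\int_0^1\psi'(z+t\theta G_1)G_1\,dt.
$$

Their derivatives of any fixed order are $O^*(1)$ for $|z|,|y|\le N^{-C}$. By (17), for $|z|\le2\sqrt k\,\rho$,

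$$
G_1(z,0)-Y(z)=O^*(\rho^{r+1}),\qquad G_2(z,0)=O^*(\rho^{r+1}), \tag{18}
$$

and the derivative of $G_2$ in $y$ at the origin is $\Lambda(A)+O^*(\rho)$.

Substitute $z=\rho\zeta$. The left sides in (18) have $\zeta$-derivatives of order $r+1$ that are $O^*(\rho^{r+1})$. By interpolation between derivatives, (18) holds in $C^{r+1}$ as a function of $\zeta$.

Substitute also $y=\rho^{r+3/4}\hat y$. Taylor's formula in $y$ shows that $(\zeta,\hat y)$ solves (3) with $\Lambda=\Lambda(A)$ and

$$
\|e_1\|_{C^{s+1}}+\|e_2\|_{C^{s+1}}\lesssim\rho^{1/4}\qquad\text{on }|\zeta|\le2\sqrt k,\ |\hat y|\le1.
$$

Multiply $f,e_1,e_2$ by a smooth cutoff in $\zeta$ that equals one on the cube. For large $C_1$, Lemma II.3 provides an invariant graph $\hat y=\hat h(\zeta)$. Over the cube, the vector field on this graph is $\tilde f=f+e_1(\cdot,\hat h(\cdot))$, and $\|\tilde f-f\|_{C^s}\le\rho^{1/5}$. The corresponding network state is $\psi(\rho\zeta)+\rho^{r+3/4}\hat h(\zeta)$, whose first $k$ coordinates are $\beta\zeta$. ∎

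For example, a random network realizes the Lorenz equations with accuracy $e^{-cN}$. For general targets we obtain our main result.

**Theorem III.8.** Let $g>1$, let $\mathcal F$ be a compact subset of $C^s([-1,1]^k;\mathbb R^k)$, and let $\epsilon>0$. There are $C',C''>0$ such that, with probability tending to one, $W$ realizes every $f\in\mathcal F$ with accuracy $\epsilon$ at scales $\beta=N^{-C'}$ and $\tau=N^{-C''}$.

*Proof.* Polynomials are dense in $C^s$, so $\mathcal F$ is covered by finitely many balls of radius $\epsilon/2$ with polynomial centers. Apply Theorem III.7 to each center, with a common $r$ and with $\rho=N^{-C_1}$. ∎

The first part of the next corollary is the trajectory approximation theorem of Funahashi and Nakamura [4] for an untrained network, up to rescaling. The second part holds for all time.

**Corollary III.9.** Let $g>1$ and $f\in C^1([-1,1]^k;\mathbb R^k)$.

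1. For all $T,\epsilon>0$ there are negative powers $\beta,\tau$ of $N$ such that the following holds w.h.p. For every solution $z:[0,T]\to[-\frac12,\frac12]^k$ of $\dot z=f(z)$, some solution of (2) satisfies
$$
|\beta^{-1}\phi(x_t)_{1:k}-z(\tau t)|\le\epsilon,\qquad 0\le t\le T/\tau.
$$
2. Let $\theta=0$, and let $S$ be a compact hyperbolic set of the flow of $f$ inside the open cube. W.h.p., (2) has a compact invariant set on which it is orbit equivalent to the flow on $S$.

*Proof.* Part 1 follows from Theorem III.8 and Gronwall's inequality, since the Euler step $\theta\tau$ tends to zero and $\phi(\beta\zeta)/\beta\to\zeta$ uniformly. For part 2, every vector field sufficiently $C^1$-close to $f$ has a nearby hyperbolic set that is orbit equivalent to $S$ [26, Section 18.2]. Take the image of this set for $\tilde f$ under the graph map. ∎

## IV. Sharpness and stability

The threshold $g=1$ cannot be lowered. The uniqueness statement below goes back to [16]; we include a proof.

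**Proposition IV.1.** If $g<1$, then w.h.p. the origin is the only equilibrium of (2). Consequently, a vector field with two nondegenerate zeros in the open cube is w.h.p. not realized, at any scales, once the accuracy is small enough.

*Proof.* We use Section III-A with $n=N$. W.h.p. $\|W\|\le3g$, and $\|(I-W)^{-1}\|\lesssim1$ by Lemma II.4. On this event, every nonzero equilibrium satisfies

$$
Q(x)\ge N^{-C},\qquad g^{-2}\le|\xi(x)|^2/N\le9.
$$

The set of such points has $\nu_1$-measure at most $e^{-cN}$, by Lemma III.1.

For fixed $x$, expansion in principal minors gives $\mathbb E(\det J_x)^2\le\sum_jg^{2j}$; see (19). The determinant is affine in the standard Gaussian vector $W\phi(x)/\sqrt{Q(x)}$, with coefficients independent of that vector. Under $\mathbb P_x$ the vector equals $\xi(x)$. So Cauchy–Schwarz gives $\mathbb E_x(\det J_x)^2\le(1+9N)/(1-g^2)$.

By (5), the expected number of nondegenerate equilibria in the set above tends to zero. By Sard's theorem, almost surely all nonzero equilibria are nondegenerate. For the last assertion, nondegenerate zeros persist under small perturbations, and distinct zeros of $\tilde f$ give distinct equilibria. ∎

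The splitting of $W$ into $W_0$, $B$ and $A$ describes a random reservoir with random feedback from $m$ output neurons, as in [1], [3]. If the readout $A$ may be trained, the realization can be made stable. We use Kimura's theorem [27]. It states that static output feedback can place the poles of a controllable and observable linear system arbitrarily close to any prescribed distinct real numbers, provided that the ranks of the input and output matrices add up to more than the state dimension.

**Theorem IV.2.** Let $g,k,s,r,m$ be as in Theorem III.7 and its proof. W.h.p. the last $N-m$ rows of $W$ have the following property. For every polynomial field $f$ of degree at most $r$ and every $\epsilon>0$, the first $m$ rows can be chosen so that $W$ realizes $f$ with accuracy $\epsilon$, at some scales, on an attracting graph. That is, solutions starting close enough to the graph approach it exponentially, as long as $\beta^{-1}x_{1:k}$ stays in the cube.

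*Proof.* Fix one equilibrium $x$ retained in Step 1 of the proof of Theorem III.7. Under $\mathbb P_x$, $J$ is a rank-one perturbation of a matrix with simple spectrum. So, by (5), its eigenspaces almost surely have dimension at most two. Since $B$ is independent and Gaussian, almost surely no left eigenvector of $J$ annihilates $B$.

The solutions of $AU^0=R^0$ are $A=A_0+A'P_{\mathcal U^\perp}$, with $A'$ arbitrary. For the map induced by $M$ on $\mathbb R^N/E$, the matrix $A'$ is a static output feedback. The state dimension is $N-k$, the input rank is at least $m-k$, and the output rank is $N-K-1$.

By the Hautus test, the first paragraph gives controllability. By (13) and (14), there is no eigenvector in the complexification of $\mathcal U/E$, which gives observability. Kimura's theorem yields a solution $A^*$ for which all eigenvalues of $\Lambda(A^*)$ are close to $-1/2$, and hence stable.

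Keep $N$ fixed, let $\rho\to0$, and choose $A\to A^*$ with $AU=R$. Step 4 applies, with constants independent of $\rho$ in place of powers of $N$. The deviation $\Delta=\hat y-\hat h(\zeta)$ satisfies $\partial\Delta=\Lambda(A)\Delta+O(\rho^{1/4}|\Delta|)$. It therefore decays exponentially when $\rho$ is small. ∎

## V. Conclusions

We have shown that an untrained Gaussian network with spectral radius larger than one is a universal approximator of vector fields, and that this fails below one. The choice of an equilibrium, among exponentially many, takes the place of training.

Several questions are left open. A bias of order one correlates the equilibria, so Proposition III.4 would need a different conditioning. Our proof uses Gaussian weights throughout. We do not know how large the scales $\beta,\tau$ can be, and Theorem IV.2 gives no bound on the scales or on the basin of attraction. It would also be interesting to know whether the initial state in Theorem III.8 can be found in polynomial time.

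## Appendix

### Proof of Lemma II.3

The resolvent of $\Lambda$ is bounded by $2H$ within distance $1/(2H)$ of $\Gamma$, and also for $|\lambda|\ge2H$. Contour integration shows that, for bounded $e_t$, the equation $\partial y=\Lambda y+e_t$ has a unique bounded solution

$$
y_t=\int\mathcal G_{t-t'}e_{t'}\,dt',\qquad \|\mathcal G_t\|\le CH^2e^{-c|t|/H}.
$$

For $\theta>0$, $dt'$ is $\theta$ times counting measure.

Consider the maps $h$ whose derivatives of order $0,\dots,s$ are bounded by one, and whose $s$th derivative is $1$-Lipschitz. They form a complete space in the uniform norm. For such $h$, let $\Phi^h_t$ be the evolution of $\partial\zeta=\tau(f(\zeta)+e_1(\zeta,h(\zeta)))$. It is invertible because $\tau$ is small.

By Gronwall's inequality, the derivatives of $\Phi_t^h$ of order $1,\dots,s$, and the Lipschitz constant of the last one, are at most $Ce^{C\tau|t|}$. Likewise, $\|\Phi^h_t-\Phi^{h'}_t\|_\infty\le Ce^{C\tau|t|}\|h-h'\|_\infty$. Define

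$$
(\mathcal Th)(\zeta)=\int\mathcal G_{-t}\,e_2\big(\Phi^h_t\zeta,\,h(\Phi^h_t\zeta)\big)\,dt.
$$

Since $C\tau\le c/(2H)$, the $C^{s,1}$ norm of $\mathcal Th$ and the Lipschitz constant of $\mathcal T$ are at most $CH^3\mu\le1/2$. So $\mathcal T$ has a fixed point $h$. For this $h$, the function $t\mapsto h(\Phi^h_t\zeta)$ solves the second equation of (3). ∎

### Proof of Lemma II.4

A union bound along $\Gamma$ needs a two-dimensional small-ball estimate at nonreal $\lambda$. We adapt the idea used for real random matrices in [28], [29]. We work on the event $\|M\|\lesssim1$, so only $|\lambda|\lesssim1$ matters. Write $\Lambda$ for the compression.

Let $\mathcal U'=\mathcal U\cap E^\perp$. The space $\mathcal S=\mathcal U+M\mathcal U$ is deterministic, because $M=M_0$ on $\mathcal U$. Since $|\mathcal I|\ge3\dim\mathcal U$, there is a subspace $\mathcal R\subseteq\mathbb R^{\mathcal I}\cap\mathcal S^\perp$ with $\dim\mathcal R=\dim\mathcal U'$. By hypothesis 1, the map

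$$
\mathcal U'\ni u\mapsto P_{\mathcal R}M^2u=P_{\mathcal R}M_0^2u+\sigma P_{\mathcal R}GP_{\mathcal U^\perp}M_0u
$$

is a Gaussian square matrix of bounded size, with norm and density $O^*(1)$. Its inverse is therefore $O^*(1)$, except with probability $N^{-3}$. We work on this event as well.

For every monic real quadratic $p$ and every $u\in\mathcal U'$, we have $P_{\mathcal R}\,p(\Lambda)u=P_{\mathcal R}M^2u$. Taking $p(t)=(t-\lambda)(t-\bar\lambda)$ and approximating $y$ by its projection onto $\mathcal U'$, we get

$$
|y|\lesssim|p(\Lambda)y|+\operatorname{dist}(y,\mathcal U)\qquad\text{for real }y\in E^\perp. \tag{$*$}
$$

Let $T(\lambda)=\lambda P_{E^\perp}+P_E-M$. This matrix is block triangular, so it suffices to bound $s_{\min}(T(\lambda))$ from below. Fix a nonreal $\lambda\in\Gamma$ and $\delta\le N^{-C}|\operatorname{Im}\lambda|$, with $C$ large. Suppose that $|\nu^\top T|\le\delta$ for a unit vector $\nu$. Then $|P_E\nu|\le\delta$, and so $|\nu^\top(\lambda-M)|\lesssim\delta$. By hypothesis 2, $1\lesssim|\nu_i|$ for some $i\in\mathcal I$.

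Let $y$ be a unit vector annihilated by all rows of $T$ except the $i$th, chosen as a function of those rows. Then $|Ty|=|(Ty)_i|\lesssim\delta$. It follows that $y'=P_{E^\perp}y$ satisfies $1\lesssim|y'|$ and $|(\lambda-\Lambda)y'|\lesssim\delta$.

For a complex number $\varsigma$ of modulus one, put $y_\varsigma=\operatorname{Re}(\varsigma y')$. Taking real parts in the last estimate gives

$$
|\operatorname{Im}\lambda|\lesssim|y_\varsigma|+\delta,\qquad |p(\Lambda)y_\varsigma|\lesssim\delta.
$$

By $(*)$, $|\operatorname{Im}\lambda|\lesssim\operatorname{dist}(\operatorname{Re}(\varsigma y),\mathcal U)$ for every $\varsigma$. This last property depends only on the other rows. When it holds, $(Ty)_i$ has conditional density $O^*(|\operatorname{Im}\lambda|^{-2})$ in $\mathbb C$. Summing over $i$, we find that, within the events above,

$$
\mathbb P\big(s_{\min}(T(\lambda))\le\delta\big)\lesssim\delta^2/|\operatorname{Im}\lambda|^2.
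$$

For real $\lambda$ and $\delta\le N^{-C}$, the same argument with real $y$ gives the bound $O^*(\delta)$.

The function $s_{\min}(T(\lambda))$ is $1$-Lipschitz in $\lambda$. Choose $\delta_0=N^{-C}$ so that, except with probability $N^{-3}$, it is at least $2\delta_0$ at the real points of $\Gamma$. This handles their $\delta_0$-neighborhoods. Elsewhere on $\Gamma$, $|\operatorname{Im}\lambda|\ge c\delta_0$. A $\delta/2$-net of the relevant part has $O^*(1/\delta)$ points, so the total failure probability there is $O^*(\delta/\delta_0^2)$. Taking $\delta$ to be a sufficiently large power of $1/N$ completes the proof. ∎

### Proof of Lemma III.3

Fix $x\in\Omega$, and write $D=D_x$, $J=J_x$ and $u=\phi(x)/|\phi(x)|$. Under $\mathbb P_x$,

$$
W=W'P_{u^\perp}+xu^\top/|\phi(x)|,
$$

with $W'$ unconditioned. Put $J'=W'D-I$, so that $J-J'$ has rank at most one.

*Property (R1).* W.h.p. $\|W\|^2\le5g^2+o(1)$. Apply Lemma II.4 to $DW-I=DJD^{-1}$, with $E=0$, $\mathcal U=\mathbb R\phi(x)$ and all rows in $\mathcal I$. The row variances are at least $n^{-C}$, and we absorb the excess into $M_0$. Hypothesis 2 is empty. Hypothesis 1 holds because $(DW-I)\phi(x)=-\omega(x)$ is at distance at least $c\sqrt n$ from $\mathcal U$. This proves (R1). With $\mathcal U=0$, the same lemma gives $\|J'^{-1}\|\le n^C$ w.h.p.

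*Two determinant estimates.* Let $d_i=g\phi'(x_i)$ and

$$
S(z)=\frac12\sum_i\log(1+zd_i^2)-\frac{nz}2,\qquad z\ge0.
$$

This function also appears in the calculation of [17]. Since $n^{-1}\sum d_i^2\to\chi>1$, its maximum $S_*$ is at least $cn$ and is attained at some $z_*\in[c,1]$. Distinct principal minors of $W'D$ are orthogonal in $L^2$. Hence

$$
\mathbb E(\det J')^2=\sum_{T\subseteq\{1,\dots,n\}}\frac{|T|!}{n^{|T|}}\prod_{i\in T}d_i^2=n\int_0^\infty e^{2S(z)}dz\le Cne^{2S_*}. \tag{19}
$$

Fix $b$ with $|Db|\ge c$, and put $\sigma(v)=g|Dv|/\sqrt n$. For fixed $v$, $J'v\sim\mathcal N(-v,\sigma(v)^2I)$. Apply the Kac–Rice formula to the linear equation $J'v=b$, on the shell $(1-1/n)\sigma_0<\sigma(v)\le\sigma_0$. On this shell $n-\sum d_i^2v_i^2/\sigma_0^2\ge0$. Therefore

$$
\begin{aligned}
\mathbb E\frac{\mathbf 1\{J'^{-1}b\in\text{shell}\}}{|\det J'|}
&\le\frac C{(2\pi\sigma_0^2)^{n/2}}\int\exp\Big(\frac{nz_*}2-\frac{|v+b|^2+z_*\sum_i d_i^2v_i^2}{2\sigma_0^2}\Big)dv\\
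&=C\exp\Big(-S_*-\sum_i\frac{z_*d_i^2b_i^2}{2\sigma_0^2(1+z_*d_i^2)}\Big).
\end{aligned}
$$

Summing over shells gives, for $\sigma_0\le n^C$ and large $n$,

$$
\mathbb E\frac{\mathbf 1\{\sigma(J'^{-1}b)\le\sigma_0\}}{|\det J'|}\le n^2e^{-S_*-c/\sigma_0^2}. \tag{20}
$$

*Property (R2).* Take a unit vector $b$ and $\sigma_0=n^C$ in (20). Markov's inequality gives $|\det J'|\ge e^{S_*/2}$ w.h.p. Since the perturbation has rank at most one,

$$
|\det J'|\le(1+\|J^{-1}\|\,\|J'-J\|)\,|\det J|.
$$

So (R2) follows from (R1).

*Property (R3).* Let $\ell=\sqrt n/\log^{2/3}n$. Hölder's inequality with exponents $3/2$ and $3$, applied to (20) and (19), gives

$$
\mathbb P(|DJ'^{-1}b|\le2\ell)\le n^Ce^{-c\log^{4/3}n}.
$$

Let $B'$ be an independent $n\times(m+2)$ Gaussian matrix with entries of variance $1/n$. W.h.p. $s_{\min}(DB')\ge c$ and $\|DJ'^{-1}B'\|\le n^C$. A union bound over a net of polynomial size on the sphere of $\mathbb R^{m+2}$ then gives $s_{\min}(DJ'^{-1}B')\ge\ell$ w.h.p.

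Let $P$ minimize the left side of (R3); it is independent of $B'$. The matrix $PDJ^{-1}B'$ differs from $DJ'^{-1}B'$ by rank at most $m+1$, so w.h.p. its norm is at least $\ell$. On the other hand,

$$
\mathbb E_{B'}\|PDJ^{-1}B'\|_F^2=\frac{m+2}n\|PDJ^{-1}\|_F^2.
$$

If (R3) fails, this is $o(\ell^2)$. By Markov's inequality, (R3) fails with probability $o(1)$. ∎

### Proof of Lemma III.5

By the Gaussian norm bound and a union bound, there is $\delta_0>0$ such that, w.h.p., $\|W\|\le3g$ and every principal submatrix of size at most $\delta_0n$ has norm at most $1/2$.

We claim that on this event, for small $\epsilon$ and large $n$, $\mathsf d((x,y),qI)\le\epsilon$ implies $\mathcal K_\epsilon(x)\cap\mathcal K_\epsilon(y)=\{0\}$. The lemma then follows with $\epsilon_0=\epsilon/2$, since $\|I-D_xW\|\le1+3g$.

If the claim fails, there is a sequence with $n\to\infty$ and $\mathsf d((x,y),qI)\to0$, and unit vectors $u$, such that $w=Wu$ satisfies

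$$
u=D_xw+\mu\,\frac{\omega(x)}{\sqrt n}+o(1)=D_yw+\mu'\,\frac{\omega(y)}{\sqrt n}+o(1),
$$

with $\mu,\mu'$ bounded.

Restrict this identity to the coordinates with $1\le|x_i|\le2$ and $\big||x_i|-|y_i|\big|\le\delta$. They form a fraction of order $\delta$. On them, $(D_x-D_y)w$ has norm at most $C\delta$. By sign symmetry of the limit law, the restrictions of $\omega(x)/\sqrt n$ and $\omega(y)/\sqrt n$ are asymptotically orthogonal, with norms at least $c\sqrt\delta$. Hence $\limsup(|\mu|+|\mu'|)\le C\sqrt\delta$ for every small $\delta$. So $\mu,\mu'\to0$, and $(D_x-D_y)w\to0$.

Choose $\delta$ so small that $T=\{i:|\phi'(x_i)-\phi'(y_i)|\le\delta\}$ eventually has at most $\delta_0n$ elements. Outside $T$, the vector $w$ tends to zero, and so does $u=D_xw+o(1)$. Thus

$$
1=|u|\le|w_T|+o(1)\le\|W_{TT}\|+o(1)\le\tfrac12+o(1),
$$

a contradiction. ∎

## References

[1] H. Jaeger and H. Haas, "Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication," *Science*, vol. 304, 2004.

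[2] W. Maass, T. Natschläger, and H. Markram, "Real-time computing without stable states," *Neural Comput.*, vol. 14, 2002.

[3] D. Sussillo and L. F. Abbott, "Generating coherent patterns of activity from chaotic neural networks," *Neuron*, vol. 63, 2009.

[4] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Netw.*, vol. 6, 1993.

[5] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Netw.*, vol. 108, 2018.

[6] "Echo states, synchronization, and universality for continuous-time recurrent neural networks," arXiv:2612.30242.

[7] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Approximation bounds for random neural networks and reservoir systems," *Ann. Appl. Probab.*, vol. 33, 2023.

[8] Z. Li and Y. Yang, "Universality and approximation bounds for echo state networks with random weights," arXiv:2206.05669.

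[9] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, vol. 61, 1988.

[10] A. Hart, J. Hook, and J. Dawes, "Embedding and approximation theorems for echo state networks," *Neural Netw.*, vol. 128, 2020.

[11] P. Poláčik, "Complicated dynamics in scalar semilinear parabolic equations in higher space dimension," *J. Differential Equations*, vol. 89, 1991.

[12] S. Vakulenko and O. Radulescu, "Flexible and robust patterning by centralized gene networks," arXiv:1110.4724.

[13] M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe, and S. Ostojic, "Shaping dynamics with multiple populations in low-rank recurrent networks," *Neural Comput.*, vol. 33, 2021.

[14] E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir, "Proving the lottery ticket hypothesis: Pruning is all you need," *ICML*, 2020.

[15] E. Williams et al., "Expressivity of neural networks with random weights and learned biases," *ICLR*, 2025.

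[16] G. Wainrib and J. Touboul, "Topological and dynamical complexity of random neural networks," *Phys. Rev. Lett.*, vol. 110, 2013.

[17] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen, "The distribution of unstable fixed points in chaotic neural networks," arXiv:2210.07877.

[18] "On the relationship between equilibria and dynamics in large, random neuronal networks," arXiv:2510.19091.

[19] "On the number of equilibria of random recurrent neural networks," arXiv:2612.43803.

[20] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[21] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[22] C. Bordenave, D. Chafaï, and D. García-Zelada, "Convergence of the spectral radius of a random matrix through its characteristic polynomial," *Probab. Theory Related Fields*, vol. 182, 2022.

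[23] T. Tao, "Outliers in the spectrum of iid matrices with bounded rank perturbations," *Probab. Theory Related Fields*, vol. 155, 2013.

[24] M. Talagrand, "Intersecting random half cubes," *Random Structures Algorithms*, vol. 15, 1999.

[25] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[26] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[27] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Automat. Control*, vol. 20, 1975.

[28] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, "Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations," arXiv:2005.08930.

[29] V. Jain, A. Sah, and M. Sawhney, "On the real Davies' conjecture," *Ann. Probab.*, vol. 49, 2021.
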